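# Can a World Model Be Accurate Without Exploding Gradients?

Claude

*Autonomous unpublished manuscript*

## Abstract

World models that map actions directly to future states were introduced to keep gradients polynomial in the horizon, even when those of the simulator grow exponentially. We prove that this has an unavoidable price in accuracy. The setting is any smooth environment with bounded derivatives, controlled by a Lipschitz policy with Gaussian exploration of scale $\sigma$. Our main theorem is a finite-horizon inequality, with optimal constant, between the prediction error of a causal model and the growth of the simulator's action Jacobian that the model omits. It holds for every architecture and requires no linearity, hyperbolicity or stationarity. Consequently, when that Jacobian grows exponentially, the regression loss of every causal model with a subexponential Lipschitz constant stays bounded away from zero.

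We then show that in two classes of systems the obstruction is the causal mask. Under a global hyperbolicity condition, a model that also reads later actions has a horizon-independent Lipschitz constant and vanishing error on episodes with bounded final state. For detectable systems with a smooth policy, bounded moments and small noise, removing the mask lowers the loss from order $\sigma^2$ to $O(\sigma^2/\log(1/\sigma))$.

## 1 Introduction

Differentiating a simulator over many steps multiplies many Jacobians, and in unstable or chaotic environments the product grows exponentially (Parmas et al., 2018; Metz et al., 2021; Suh et al., 2022). Learned world models promise to predict the same states with milder derivatives. Ma et al. (2024) made this concrete with Actions World Models (AWMs), which predict each state from the initial state and the preceding actions. They bound the policy gradient by the model's Jacobian with respect to the actions, and obtain a polynomial bound for self-attention.

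That bound depends on the network alone and does not say whether the network can fit the environment. This leaves a basic question: *can a world model predict the right states with exponentially smaller gradients than the simulator?*

Sensitivity to initial conditions does not settle it. A function with huge derivatives can be uniformly close to a constant. Moreover, the model only has to be right on episodes generated by a policy, and the actions of a feedback policy reveal the state. A model with small gradients can therefore track an unstable system indefinitely, without simulating it. The issue is how well it can do so.

We answer this for all smooth environments with bounded derivatives, under Lipschitz policies with Gaussian exploration. Consider an episode of length $H$ on which a causal model has small state error and local Lipschitz constant $L$. Theorem 1 shows that, with high probability and up to small terms,

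$$
\frac1H\sum_i\log^+\frac{\varsigma_i}{L}\;\le\;\frac m2\log\Big(1+\frac{\eta^2}{m\sigma^2}\Big).
$$

Here $\varsigma_i$ are the singular values of the simulator's action Jacobian, $m$ is the action dimension, and $\eta$ is the prediction error as seen by the policy. The left side is the gradient growth that the model omits. The right side is the capacity of a Gaussian channel whose signal is the model's error. For linear systems this is essentially Bode's integral. The nonlinear statement rests on Yomdin's theory of volume growth.

Two consequences follow when the simulator's Jacobian grows exponentially. First, causal models with subexponential Lipschitz constants have a loss floor that no amount of data or capacity removes. Second, if such a model is reasonably accurate, its imagined action sequences are asymptotically disjoint from real ones. Its fit to real data then leaves its policy gradient undetermined.

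Finally, we examine where the floor comes from. In a stabilized system, the unstable part of the state is an ill-conditioned function of past actions but can be a well-conditioned function of future ones. Reading future actions removes the floor under global hyperbolicity (Theorem 2). It removes the leading $\sigma^2$ term under detectability and mild regularity (Theorem 3).

## 2 Background

**Problem definition.** States $s_t\in\mathbb R^n$ and actions $a_t\in\mathbb R^m$ evolve from a fixed $s_1$ by

$$
s_{t+1}=f(s_t,a_t),\qquad a_t=\pi(s_t)+\sigma\xi_t, \tag{1}
$$

where $\sigma>0$, the $\xi_t$ are independent standard Gaussians, and $\pi$ is $L_\pi$-Lipschitz. Throughout, $f$ is *smooth*: it is $C^\infty$, and for each $j\ge1$ its derivatives of order $j$ are bounded. We write $a=(a_1,\dots,a_H)$ and $s(a)=(s_1,\dots,s_H)$. Vectors, including stacked ones, carry the Euclidean norm.

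**World models.** A world model is a continuous map $g=(g_1,\dots,g_H):\mathbb R^{mH}\to\mathbb R^{nH}$, where $g_t(a)$ predicts $s_t$. It may depend on $f,\pi,\sigma,s_1$ and $H$. It is *masked*, or causal, if $g_t$ depends only on $a_1,\dots,a_{t-1}$. AWMs are masked. So are Markovian, history-based and latent models once they are unrolled on an action sequence. The errors on an episode are

$$
\varepsilon_g(a)^2=\frac1H\sum_{t=1}^H\|s_t-g_t(a)\|^2,\qquad
\eta_g(a)^2=\frac1H\sum_{t=1}^H\|\pi(s_t)-\pi(g_t(a))\|^2 .
$$

Thus $\mathbb E\,\varepsilon_g^2$ is the usual regression loss per step, and $\eta_g\le L_\pi\varepsilon_g$.

**Gradient growth.** For $L\ge1$, call $g$ *$L$-tame at $a$* if

$$
\|g(a')-g(a)\|\le L\|a'-a\|\qquad\text{whenever }\|a'-a\|\le1/L .
$$

Any $L$-Lipschitz model is $L$-tame everywhere. Some neighborhood is needed in this definition, because a fine staircase approximates any continuous function with zero derivative at most points.

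Let $D(a)=\partial s_H/\partial a$ be the simulator's Jacobian, with the actions treated as free inputs. Let $\varsigma_1\ge\dots\ge\varsigma_n$ be its singular values, and put

$$
\Lambda_L(a)=\frac1H\sum_{i=1}^n\log^+\frac{\varsigma_i}{L},\qquad \log^+x=\log\max(x,1).
$$

For $\lambda>0$, we call (1) *$\lambda$-unstable* if $\mathbb P(\Lambda_1(a)\ge\lambda)\to1$ as $H\to\infty$. When the singular values grow at deterministic exponential rates, this holds for every $\lambda$ below the sum of the positive rates. These rates are open-loop Lyapunov exponents. They can be positive for a system that the policy balances perfectly.

## 3 Gradient Growth in Masked World Models

Our main result compares the model with the simulator one episode at a time. All proofs are in Appendix A.

**Theorem 1.** *Let $f$ be smooth and $\gamma>0$. There is $\varepsilon_0(\gamma)\in(0,1]$, depending only on $f$ and $\gamma$, with the following property. Fix an $L_\pi$-Lipschitz policy, $\sigma>0$, a horizon $H$, a masked model $g$, and numbers $L\ge1$, $\eta\ge0$, $0<u\le H$. Outside an event of probability at most $4e^{-u}$, if*

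$$
g\text{ is }L\text{-tame at }a,\qquad\varepsilon_g(a)\le\varepsilon_0(\gamma),\qquad\eta_g(a)\le\eta,
$$

*then*

$$
\Lambda_L(a)\le\frac m2\log\Big(1+\frac{\eta^2}{m\sigma^2}\Big)+\gamma+3\sqrt{\frac{mu}H}+\frac{2n\log H+C}{H}. \tag{2}
$$

*The constant $C$ depends only on $f,\gamma,\sigma$ and $L_\pi$.*

The idea is a comparison of volumes. Across a small cube of action sequences, a tame model barely changes while the true trajectories spread out. The model can therefore be accurate on only a fraction of about $e^{-H\Lambda_L}$ of the cube. Feedback must steer real episodes into that fraction. To do so it must act differently from what the model expects, and $\eta/\sigma$ limits how strongly it can. The main obstacle is that nonlinear dynamics might fold the spreading trajectories back into a thin tube. Smoothness limits this folding to the rate $\gamma$.

The proof uses only uniform bounds, so $f$ and $\pi$ may depend on time. Randomness independent of $\xi$, such as a random initial state, can be conditioned on.

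### 3.1 Accurate Models Inherit the Simulator's Gradients

**Corollary 1.** *Fix a smooth $f$, a Lipschitz $\pi$ and $\sigma>0$. For each $H$, let $g$ be a masked model that is $L_H$-tame at $a$ with probability tending to one.*

1. *If $\varepsilon_g(a)\to0$ in probability, then $\Lambda_{L_H}(a)\to0$ in probability. In particular, $\|D(a)\|\le L_He^{o(H)}$ with probability tending to one.*
2. *If (1) is $\lambda$-unstable and $\log L_H=o(H)$, then for every $\gamma\in(0,\lambda)$,*

$$
\liminf_{H\to\infty}\mathbb E\,\varepsilon_g^2\;\ge\;\min\Big\{\varepsilon_0(\gamma)^2,\ \frac{m\sigma^2}{L_\pi^2}\big(e^{2(\lambda-\gamma)/m}-1\big)\Big\}. \tag{3}
$$

For fixed $\lambda$, $\gamma$ and $L_\pi>0$, the second term in (3) is the smaller one at low noise. Section 5 shows that its constant is optimal. For open-loop policies ($L_\pi=0$) the floor is $\varepsilon_0(\gamma)^2$, and the proof does not use the mask.

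The corollary also constrains the length of gradient paths. A network with $d$ layers, each $\mathrm{poly}(H)$-Lipschitz, has $\log L_H=O(d\log H)$. In a $\lambda$-unstable system, a masked network of this kind needs $d=\Omega(H/\log H)$ for its error to vanish. Long gradient paths, which AWMs were designed to avoid, are then necessary.

### 3.2 Imagined Episodes Leave the Training Distribution

Policy optimization evaluates a model on imagined actions,

$$
\hat a_t=\pi(g_t(\hat a))+\sigma\xi_t .
$$

It then differentiates a *head* $h(\hat a)$ that predicts the return. For the exact simulator, $\hat a$ has the same law as $a$, so real data test the head where it is used. For tame models of unstable systems this fails completely.

**Corollary 2.** *Let $f$ be smooth and let (1) be $\lambda$-unstable. For each $H$, let $g$ be masked and $L_H$-Lipschitz, with $L_H\ge 1$ and $\log L_H=o(H)$. Suppose that $\varepsilon_g(a)\le\varepsilon_0(\lambda/2)$ with probability tending to one. Then the total variation distance between the laws of $a$ and $\hat a$ tends to one.*

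*Moreover, let $h_0,h_1:\mathbb R^{mH}\to[-L_H,L_H]$ be any $L_H$-Lipschitz heads. There is an $O(L_H^2)$-Lipschitz head $h$ that, with probability tending to one, equals $h_1$ near $a$ and equals $h_0$ near $\hat a$.*

Take $h_1$ to be a well-trained head and $h_0$ to be arbitrary. Then $h$ makes the predictions of $h_1$ on almost all real episodes and returns the sampled policy gradient of $h_0$ on almost all imagined ones. If $L_H$ is polynomial, so is the Lipschitz constant of $h$. A good on-policy fit and a polynomial gradient bound therefore do not, by themselves, certify the direction of the update.

## 4 Gradient Growth in Unmasked World Models

The proof of Theorem 1 uses the mask to turn the model into a sequential predictor of actions. The next two results show that this hypothesis is essential.

### 4.1 Hyperbolic Environments

We use a global form of hyperbolicity, expressed by a quadratic form that need not be positive (Lewowicz, 1980).

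**Theorem 2.** *Suppose that $f$ is Lipschitz and that some quadratic form $V$ on $\mathbb R^n$ satisfies*

$$
V\big(f(s,b)-f(s',b)\big)-V(s-s')\ge\|s-s'\|^2\qquad\text{for all }s,s',b. \tag{4}
$$

*There is $C=C(f,V)$ such that, for every $H$ and $R>0$, some $C^\infty$ unmasked model $g$ is $C$-Lipschitz and satisfies*

$$
\varepsilon_g(a)\le CR/\sqrt H\qquad\text{for every }a\text{ with }\|s_H(a)\|\le R .
$$

This model depends on neither the policy nor the noise. Its Lipschitz constant does not grow with the horizon, even when the simulator's grows exponentially.

### 4.2 Detectable Environments

Condition (4) excludes systems with several equilibria under one action, such as a pendulum. For these we assume that the policy's outputs reveal the state, in the sense of incremental detectability (Sontag & Wang, 1997). Call $(f,\pi)$ *detectable* if there are $\kappa>0$ and $\alpha\in(0,1)$ such that any two trajectories $x,x'$ of $f$ under a common action sequence satisfy, for $j\le t$,

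$$
\|x_t-x_t'\|\le\kappa\Big(\alpha^{t-j}\|x_j-x_j'\|+\sum_{k=j}^{t-1}\alpha^{t-k}\|\pi(x_k)-\pi(x_k')\|\Big). \tag{5}
$$

This holds, for example, if the maps $s\mapsto f(s,\pi(s)+v)$ are contractions in some fixed norm, uniformly in $v$.

**Theorem 3.** *Let $(f,\pi)$ be detectable, and let $f$ and $\pi$ be $C^2$ with bounded first and second derivatives. For every $M$ there are $C,\sigma_0>0$ such that the following holds. If $\sigma\le\sigma_0$, $H\ge\log(1/\sigma)$ and $\sup_t\mathbb E\|s_t\|^4\le M$, then there are a masked model $g$ and an unmasked model $g'$, both $C^\infty$ and $\sigma^{-C}$-Lipschitz, with*

$$
\mathbb E\,\varepsilon_g^2\le C\sigma^2,\qquad \mathbb E\,\varepsilon_{g'}^2\le\frac{C\sigma^2}{\log(1/\sigma)} .
$$

*The model $g'$ looks only $O(\log(1/\sigma))$ steps ahead.*

Suppose in addition that $f$ is smooth, and that the moment bound and $\lambda$-instability hold with fixed $M$ and $\lambda$ for all small $\sigma$. Corollary 1 and Theorem 3 then show that the best long-horizon loss of a masked model with subexponential Lipschitz constant is $\Theta(\sigma^2)$. Without the mask it is $o(\sigma^2)$.

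## 5 Examples

**The constant is optimal.** Take $n=m$, $b>1$, $s_1=0$, and

$$
f(s,a)=bs+a,\qquad\pi(s)=-(b-1/b)s .
$$

Then $\Lambda_1\to m\log b$ and $s_{t+1}=s_t/b+\sigma\xi_t$. The constant model $g=0$ has

$$
\varepsilon_g^2\to\frac{m\sigma^2b^2}{b^2-1},\qquad\eta_g^2\to m\sigma^2(b^2-1).
$$

This is equality in the leading terms of (2). It also matches the second term of (3) as $\lambda-\gamma\uparrow m\log b$. By homogeneity we may take $\sigma$ as small as we like. Hence no masked model with a subexponential Lipschitz constant asymptotically beats the prediction zero, although the state is a linear function of past actions. In contrast,

$$
s_t=-\sum_{k=t}^{H-1}b^{t-k-1}a_k+b^{t-H}s_H .
$$

Dropping the last term gives an unmasked model with Lipschitz constant at most $1/(b-1)$ and loss $O(1/H)$.

**A nonlinear separation at fixed noise.** Let $f(s,a)=2s+\frac12\sin s+a$ and $\pi(s)=-2s$. Since $\partial_sf\ge\frac32$, the system is $\lambda$-unstable for every $\lambda<\log\frac32$, and (4) holds with $V(x)=x^2$. Also $|s_H|\le\frac12+\sigma|\xi_{H-1}|$. For the error to vanish in probability, a masked model needs a Lipschitz constant of at least $(3/2)^{H-o(H)}$. An unmasked model needs only a constant.

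**An inverted pendulum.** Let $f(s,a)=s+\frac12\sin s+a$, an overdamped pendulum with its angle measured from the upright position, and let $\pi(s)=-s$. The upright and hanging equilibria rule out (4). The closed loop $s_{t+1}=\frac12\sin s_t+\sigma\xi_t$ is a contraction, so Theorem 3 applies.

Whenever $\sigma|\xi_t|\le\frac12$ we have $|s_{t+1}|\le1$, and there $\log\partial_sf\ge0.23$. Elsewhere $\log\partial_sf\ge-\log2$. By the law of large numbers, the system is $\frac15$-unstable for all $\sigma\le\frac16$. It therefore exhibits the separation between $\Theta(\sigma^2)$ and $o(\sigma^2)$.

## 6 Related Work

**Gradients of world models.** Ma et al. (2024) and Zhang et al. (2023) bound policy gradients from above using the regularity of the model. Georgiev et al. (2025) argue that regularized models can give better gradients than the true dynamics, while Lu & Chen (2026) observe that learned and exact gradients grow alike. Mikhaeil et al. (2022) prove that a recurrent network which is itself chaotic has exploding gradients, and Wang (2026) relates prediction horizons to Lyapunov exponents. Theorem 1 assumes nothing about the model's internal dynamics and allows it to exploit the information in feedback actions. That information also underlies the confounding studied by Rezende et al. (2020). Zhang & Zou (2026) show that model gradients are undetermined outside the data support. Corollary 2 gives conditions under which a tame model must be unrolled away from its data.

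**Limits of feedback.** The linear case of our inequality belongs to the theory of Bode's integral (Bode, 1945) and its information-theoretic interpretation (Elia, 2004; Martins & Dahleh, 2008). The constant $b^2-1$ in Section 5 is the minimal signal-to-noise ratio for stabilization (Braslavsky et al., 2007). The closest nonlinear bounds use the full Jacobian determinant (Yüksel, 2016), which is uninformative for volume-preserving or volume-contracting dynamics, or assume uniform hyperbolicity (Da Silva & Kawan, 2016). Theorem 1 counts every expanding direction reached by the actions, on individual episodes.

**Volume growth.** The link between positive exponents and information is Pesin's (1977). Our geometric estimate adapts the method of Yomdin (1987) and Gromov (1987) to mean-square tubes in action space. Kozlovski (1998) and Burguet (2020) used that method to bound entropy from below by derivative growth in autonomous systems.

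**Using the future.** Solving unstable modes backward in time is the idea of stable inversion (Devasia et al., 1996). Aljanaideh & Bernstein (2017) use noncausal models to identify unstable linear plants, and Theorem 2 is a nonlinear counterpart of their representation. Lalley (1999) uses two-sided data to denoise hyperbolic orbits. The masked estimator in Theorem 3 is a discounted moving-horizon estimator (Knüfer & Müller, 2018).

## 7 Conclusions and Limitations

In smooth environments with Gaussian exploration, a masked world model with vanishing prediction error cannot have exponentially smaller action gradients than the simulator. A model that suppresses them pays an error governed by the positive open-loop exponents. Under the hypotheses of Section 4, that error, or its leading term, is due to the causal mask.

Theorem 1 concerns the action Jacobian, through which the guarantees for AWMs are proved. The total policy derivative can be smaller, since differentiating through a stabilizing policy can cancel the growth. The theorem measures accuracy by the regression loss, so it does not restrict generative models that are only required to be right in distribution. We give no explicit rate for $\varepsilon_0(\gamma)$.

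Theorems 2 and 3 establish existence and do not address training. An unmasked model also cannot be unrolled step by step against a feedback policy, and how best to optimize a policy through one remains open.

## Appendix A Proofs

### A.1 Volume Inside a Tube

Fix an integer $r\ge1$. Call a $C^r$ map *$M$-bounded* if all partial derivatives of orders $1,\dots,r$ of its components are at most $M$ in absolute value. No bound is imposed on its values.

We use the following published result (Gromov, 1987; complete proofs are in Burguet, 2008, and Binyamini & Novikov, 2021). It is the parametrization theorem for semialgebraic sets, applied to the graph of $P$.

**Algebraic lemma.** *For every polynomial map $P:\mathbb R^k\to\mathbb R^p$ of degree at most $r$, the set $X=\{x\in(0,1)^k:P(x)\in[0,1]^p\}$ is covered by the images of at most $C(r,k,p)$ maps $\psi:(0,1)^k\to X$ such that $\psi$ and $P\circ\psi$ are $1$-bounded.*

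The next lemma is Yomdin's induction step. We include its short proof.

**Lemma 1.** *Let $\varphi:(0,1)^k\to\mathbb R^p$ be $M$-bounded with $M\ge1$, and let $U$ be a closed unit cube. Then $\varphi^{-1}(U)$ is covered by the images of at most $C_1M^{k/r}$ maps $\psi:(0,1)^k\to(0,1)^k$ of class $C^r$ such that $\varphi\circ\psi$ is $1$-bounded. Here $C_1=C_1(r,k,p)$.*

*Proof.* Constants in this proof depend only on $r,k,p$. Cover $(0,1)^k$ by at most $3^kM^{k/r}$ open subcubes of side $M^{-1/r}$, and rescale each to unit size. After rescaling, the derivatives of $\varphi$ of order $r$ are at most $1$.

Let $P$ be the Taylor polynomial of degree $r-1$ at the center. All derivatives of $\varphi-P$ of orders $0,\dots,r$ are bounded by a constant. Hence $\varphi(x)\in U$ forces $P(x)$ into a cube of constant size. Apply the algebraic lemma to a translate and constant multiple of $P$. For each resulting $\psi$, the map

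$$
\varphi\circ\psi=P\circ\psi+(\varphi-P)\circ\psi
$$

is $C$-bounded. Covering its domain by a constant number of smaller cubes and rescaling makes it $1$-bounded. ∎

For a set $I$ of $k$ scalar action coordinates, let $D_I(a)$ consist of the corresponding columns of $D(a)$. Put $\mathcal J_I(a)=\det(D_I^\top D_I)^{1/2}$.

**Lemma 2.** *Let $f$ be smooth and $\gamma>0$. There are $\varepsilon_0\in(0,1]$ and $C_0$, depending only on $f$ and $\gamma$, with the following property. Let $1\le|I|\le n$, fix the action coordinates outside $I$, and let $Q\subset\mathbb R^I$ be an open cube of side at most $\varepsilon_0$. Then for every $H$ and every $y\in\mathbb R^{nH}$,*

$$
\int_Q\mathbf 1\big\{\|s(a)-y\|\le2\varepsilon_0\sqrt H\big\}\,\mathcal J_I(a)\,da_I\le C_0e^{\gamma H}.
$$

*Proof.* We will choose $r$, then a block length $N$, then $\varepsilon_0$. Write $k=|I|$.

*Rescaling.* The extended state $(s_t,a_I)\in\mathbb R^{n+k}$ evolves by time-dependent maps with Lipschitz constant at most $K=1+\mathrm{Lip}(f)$. Their higher derivatives are bounded uniformly in $t$, $I$ and the frozen coordinates. A composition of at most $N$ consecutive maps therefore has first derivatives at most $K^N$, and derivatives of orders $2,\dots,r$ at most some $A=A(f,N,r)\ge1$.

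Set $\varepsilon_0=1/A$ and $X_t=(s_t,a_I)/\varepsilon_0$. This rescaling multiplies derivatives of order $j$ by $\varepsilon_0^{j-1}$, so the compositions become $K^N$-bounded. The chain rule is linear in the derivatives of the outer map. Hence there is $C_2=C_2(r,n)\ge1$ such that, for every $C^r$ chart $\Psi:(0,1)^k\to Q$,

$$
X_t\circ\Psi\text{ is }1\text{-bounded}\ \Longrightarrow\ X_{t+j}\circ\Psi\text{ is }C_2K^N\text{-bounded for }0\le j\le N. \tag{6}
$$

For the affine chart of $Q$, the map $X_1\circ\Psi$ is $1$-bounded.

*Counting itineraries.* Suppose that $\|s(a)-y\|^2\le4\varepsilon_0^2H$. Some residue class $T\subset\{1,\dots,H\}$ modulo $N$ satisfies

$$
\sum_{t\in T}\|s_t-y_t\|^2\le4\varepsilon_0^2H/N .
$$

For $t\in T$, let $Z_t\in\mathbb Z^n$ be a nearest lattice point to $(s_t-y_t)/\varepsilon_0$. Rounding at most doubles the absolute value of a coordinate, so $\sum_{t\in T}\|Z_t\|^2\le16H/N$. Call $(T,Z)$ an itinerary of $a$.

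Put $\nu=H/N+1\ge|T|$. The number of possible itineraries is at most

$$
Ne^{16H/N}\Big(\sum_{z\in\mathbb Z}e^{-z^2}\Big)^{n\nu}\le N\,(e^{16}2^n)^{\nu}.
$$

*Covering one itinerary.* An itinerary confines $X_t$ to a specified unit cube for each $t\in T$. Apply (6) and Lemma 1 successively at these times, composing the charts. The points with that itinerary are covered by at most $(C_3K^{nN/r})^\nu$ charts $\Psi$, where $C_3=C_3(r,n)\ge1$.

A last application of (6) shows that $X_H\circ\Psi$ is $C_2K^N$-bounded on each chart. By the area formula and the chain rule,

$$
\int_{\mathrm{im}\,\Psi}\mathcal J_I
\le\int_{(0,1)^k}(\mathcal J_I\circ\Psi)\,|\det\Psi'|
=\int_{(0,1)^k}\det\big((s_H\circ\Psi)'^{\top}(s_H\circ\Psi)'\big)^{1/2}
\le(\sqrt n\,C_2K^N)^n .
$$

*Choosing the parameters.* Summing over charts and itineraries bounds the integral in the lemma by

$$
C(f,r,N)\,\exp\Big\{H\Big(\frac{16+n\log2+\log C_3}{N}+\frac{n\log K}{r}\Big)\Big\}.
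$$

Choose $r$ so that the second fraction is at most $\gamma/2$. Since $C_3$ does not depend on $N$, we can then choose $N$ so that the first is at most $\gamma/2$. ∎

### A.2 Proof of Theorem 1

Take $\varepsilon_0$ from Lemma 2. Define

$$
\tau^2=\sigma^2+\eta^2/m,\qquad\rho_t(a)=a_t-\pi(g_t(a)),\qquad q(a)=c_\tau\exp\big(-\|\rho(a)\|^2/2\tau^2\big),
$$

where $c_\tau$ is the normalizing constant of $N(0,\tau^2I_{mH})$. Because $g$ is masked, integrating out $a_H,\dots,a_1$ in turn shows that $q$ is a probability density. Let $p$ be the true density of $a$. Let $\mathcal G$ be the closed set of all $a$ such that

$$
g\text{ is }L\text{-tame at }a,\qquad\varepsilon_g(a)\le\varepsilon_0,\qquad\|\rho(a)\|\le4\tau\sqrt{mH}.
$$

**Step 1: the model is nearly constant on small cubes.** Put

$$
\beta=\min\Big\{\varepsilon_0,\ \frac{\sigma}{5(1+L_\pi)\sqrt{mH}}\Big\},\qquad\delta=\frac{\beta}{L\sqrt n}.
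$$

If $a\in\mathcal G$ and $\|a'-a\|\le\beta/L$, then tameness gives

$$
\|g(a')-g(a)\|\le\beta,\qquad\|\rho(a')-\rho(a)\|\le(1+L_\pi)\beta\le\frac{\tau}{5\sqrt{mH}}.
$$

It follows that $(\|\rho(a')\|^2-\|\rho(a)\|^2)/2\tau^2\le\frac45+\frac1{50}<1$. Therefore

$$
q(a)\le e\,q(a'). \tag{7}
$$

**Step 2: a weighted volume bound.** Fix $I$ with $|I|=k\in\{1,\dots,n\}$, and fix the coordinates outside $I$. Tile $\mathbb R^I$, up to a null set, by open cubes of side $\delta$. Each has diameter at most $\beta/L$.

Consider a cube $Q$ that contains a point $a^\circ\in\mathcal G$. Every $a\in Q\cap\mathcal G$ satisfies

$$
\|s(a)-g(a^\circ)\|\le\varepsilon_0\sqrt H+\beta\le2\varepsilon_0\sqrt H .
$$

By (7), it also satisfies $q(a)\le e\,\delta^{-k}\int_Qq\,da_I$. Lemma 2 with $y=g(a^\circ)$ now gives

$$
\int_{Q\cap\mathcal G}q\,\mathcal J_I\,da_I\le e\,C_0e^{\gamma H}\delta^{-k}\int_Qq\,da_I .
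$$

Sum over the cubes and integrate over the remaining coordinates. Since $\int q=1$,

$$
\int_{\mathcal G}q\,L^{-k}\mathcal J_I\,da\le e\,C_0\,(\sqrt n/\beta)^k\,e^{\gamma H}. \tag{8}
$$

The sum $\sum_{|I|=k}\mathcal J_I^2$ of the principal $k\times k$ minors of $D^\top D$ is the $k$th elementary symmetric function of the $\varsigma_i^2$. Hence $\varsigma_1\cdots\varsigma_k\le\sum_{|I|=k}\mathcal J_I$, and

$$
e^{H\Lambda_L(a)}=\max_{0\le k\le n}\frac{\varsigma_1\cdots\varsigma_k}{L^k}\le1+\sum_{1\le|I|\le n}L^{-|I|}\mathcal J_I(a).
$$

There are at most $n(mH)^n$ sets $I$, and $1/\beta=O(\sqrt H)$. So (8) yields

$$
\int_{\mathcal G}q\,e^{H\Lambda_L}\,da\le e^{C}H^{2n}e^{\gamma H},
$$

with $C=C(f,\gamma,\sigma,L_\pi)$. The left side equals $\mathbb E[\mathbf 1_{\mathcal G}\,e^{H\Lambda_L}q/p]$. By Markov's inequality, outside an event of probability at most $e^{-u}$,

$$
a\in\mathcal G\ \Longrightarrow\ H\Lambda_L(a)\le\log\frac{p(a)}{q(a)}+\gamma H+u+2n\log H+C. \tag{9}
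$$

**Step 3: the likelihood ratio.** Let $d_t=\pi(s_t)-\pi(g_t(a))$, so that $\rho=\sigma\xi+d$ and $\|d\|^2=H\eta_g^2$. Because $g$ is masked, $d_t$ is determined by $\xi_1,\dots,\xi_{t-1}$. With $S=\langle\xi,d\rangle$, successive conditioning gives

$$
\mathbb E\exp\big(\theta S-\theta^2\|d\|^2/2\big)=1\qquad\text{for all }\theta\in\mathbb R. \tag{10}
$$

Each of the following three events has probability at most $e^{-u}$:

$$
\big\{\|\xi\|>\sqrt{mH}+\sqrt{2u}\big\},\qquad
\big\{mH-\|\xi\|^2>2\sqrt{mHu}\big\},\qquad
\big\{S>\eta\sqrt{2Hu},\ \|d\|^2\le H\eta^2\big\}.
$$

The first bound is Gaussian concentration. The second is the lower chi-square tail (Laurent & Massart, 2000, Lemma 1). The third follows from (10) and Markov's inequality.

Exclude these three events and the exceptional event of (9), and assume the three conditions of the theorem. Since $u\le H$,

$$
\|\rho\|\le\sigma\|\xi\|+\eta\sqrt H\le(2+\sqrt2)\,\tau\sqrt{mH},
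$$

so $a\in\mathcal G$. Using $\|d\|^2\le mH(\tau^2-\sigma^2)$ and then $\sigma\eta/\tau^2\le\sqrt m/2$,

$$
\begin{aligned}
\log\frac pq
&=mH\log\frac\tau\sigma+\frac{\|\sigma\xi+d\|^2}{2\tau^2}-\frac{\|\xi\|^2}2\\
&\le mH\log\frac\tau\sigma+\frac12\Big(1-\frac{\sigma^2}{\tau^2}\Big)\big(mH-\|\xi\|^2\big)+\frac{\sigma S}{\tau^2}\\
&\le\frac{mH}2\log\Big(1+\frac{\eta^2}{m\sigma^2}\Big)+2\sqrt{mHu}.
\end{aligned}
$$

Substitute this into (9), use $u\le\sqrt{mHu}$, and divide by $H$. This gives (2). ∎

### A.3 Proof of Corollary 1

Take $u=\sqrt H$. Then the failure probability and the last two terms of (2) tend to zero.

For part 1, fix any $\gamma,\eta>0$. Since $\eta_g\le L_\pi\varepsilon_g$, the conditions of Theorem 1 hold with probability tending to one. The first two terms of (2) can be made arbitrarily small, so $\Lambda_{L_H}\to0$ in probability. Finally, $\|D\|\le L_He^{H\Lambda_{L_H}}$.

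For part 2, note that $\Lambda_{L_H}\ge\Lambda_1-n(\log L_H)/H$. This is at least $\lambda-o(1)$ with probability tending to one. Let $\varepsilon^2$ be strictly below the right side of (3), and take $\eta=L_\pi\varepsilon$. The first two terms of (2) then sum to less than $\lambda$. Hence $\mathbb P(\varepsilon_g\le\varepsilon)\to0$, and $\liminf\mathbb E\,\varepsilon_g^2\ge\varepsilon^2$. Let $\varepsilon^2$ increase to the right side of (3). ∎

### A.4 Proof of Corollary 2

Choose $\eta>0$ with $\frac m2\log(1+\eta^2/m\sigma^2)=\lambda/4$. As in A.3, Theorem 1 with $\gamma=\lambda/2$ shows that $\eta_g(a)>\eta$ with probability tending to one.

Use the notation of A.2, and put $T(a)=\|\rho(a)\|/\sqrt H$. By (10) with $\theta=-1/2\sigma$, with probability at least $1-e^{-\sqrt H}$,

$$
-2\sigma S\le\tfrac12\|d\|^2+4\sigma^2\sqrt H .
$$

Since $\|\xi\|^2/H\to m$, real episodes satisfy

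$$
T(a)^2\ge m\sigma^2+\eta^2/2-o(1)
$$

with probability tending to one. On imagined episodes $\rho(\hat a)=\sigma\xi$, so $T(\hat a)^2\to m\sigma^2$. Thus $T$ separates the two laws.

Take a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(x)=0$ for $x^2\le m\sigma^2+\eta^2/6$ and $\chi(x)=1$ for $x^2\ge m\sigma^2+\eta^2/3$. Set

$$
h=(1-\chi(T))\,h_0+\chi(T)\,h_1 .
$$

The function $T$ is $(1+L_\pi L_H)$-Lipschitz and $|h_1-h_0|\le2L_H$, so $h$ is $O(L_H^2)$-Lipschitz. By continuity of $T$, with probability tending to one, $h=h_1$ near $a$ and $h=h_0$ near $\hat a$. ∎

### A.5 Proof of Theorem 2

Let $\Delta s_t$ and $\Delta a_t$ be the differences between two trajectories from $s_1$. Write $\Delta s_{t+1}=v+w$, where

$$
v=f(s_t,a_t)-f(s_t',a_t),\qquad\|v\|\le\mathrm{Lip}(f)\|\Delta s_t\|,\qquad\|w\|\le\mathrm{Lip}(f)\|\Delta a_t\| .
$$

Expanding $V(v+w)$, and using (4) and Young's inequality, gives

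$$
V(\Delta s_{t+1})-V(\Delta s_t)\ge\tfrac12\|\Delta s_t\|^2-C\|\Delta a_t\|^2 .
$$

Sum over $t<H$ and use $\Delta s_1=0$. On the set $\mathcal A=\{a:\|s_H(a)\|\le R\}$ we obtain

$$
\|s(a)-s(a')\|\le C'\big(\|a-a'\|+R\big),\qquad C'=C'(f,V).
$$

Take a maximal $R$-separated subset of $\mathcal A$. On this subset, $s$ is $2C'$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Let $g$ be such an extension.

Every $a\in\mathcal A$ is within distance $R$ of the subset, so $\|g(a)-s(a)\|\le4C'R$. Convolving $g$ with a smooth probability density supported in the ball of radius $R$ preserves its Lipschitz constant and adds at most $2C'R$ to this error. Dividing by $\sqrt H$ finishes the proof. ∎

### A.6 Proof of Theorem 3

Constants $C$ depend only on $f,\pi,\kappa,\alpha,M$, and $\sigma$ is taken small enough throughout. Put

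$$
\ell=\log(1/\sigma),\quad R=\sigma^{-2},\quad K=2+\mathrm{Lip}(f),\quad
B=\Big\lceil\frac{4\ell}{\log(1/\alpha)}\Big\rceil,\quad W=\lfloor c\ell\rfloor,\quad\delta=\sigma^3K^{-B}.
$$

The constant $c\in(0,1]$ is fixed in Step 3, and is small enough that $W\le B$.

**Step 1: it suffices to estimate from noisy actions.** This is standard Gaussian smoothing. Let $y=a+\delta z$, where $z$ is an independent standard Gaussian vector. Given a measurable estimate $\psi_t(y)$ with $\|\psi_t\|\le R$, define $g_t(a)=\mathbb E_z\psi_t(a+\delta z)$.

The function $g_t$ is $C^\infty$, and its derivative $\delta^{-1}\mathbb E_z[\psi_tz^\top]$ has norm at most $R/\delta$. It depends on the same time steps as $\psi_t$. By Jensen's inequality, its mean squared error is no larger. Our estimates will use only steps within $B+W$ of $t$, so the whole map $g$ will be $\sigma^{-C}$-Lipschitz.

All minimizers below are chosen measurably, and final outputs are projected onto the ball of radius $R$. Let $G_t$ be the event that

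$$
\|s_k\|\le R,\quad\|\xi_k\|\le\ell,\quad\|z_k\|\le\ell\qquad\text{for all }k\text{ with }|k-t|\le B .
$$

The moment bound and Gaussian tails give $\mathbb P(G_t^c)\le C\ell\sigma^8$. The event $G_t^c$ therefore contributes at most

$$
2\sqrt{M\,\mathbb P(G_t^c)}+2R^2\,\mathbb P(G_t^c)\le C\ell\sigma^4
$$

to the mean squared error of any projected output. On $G_t$, projection does not increase the error at times within $B$ of $t$.

Let $X_k^j(x)$ be the state at time $k$ reached from $x$ at time $j$ under the actions $y$. On $G_t$, for times $j\le k\le j+B$ that are both within $B$ of $t$,

$$
\|X_k^j(s_j)-s_k\|\le2\delta\ell K^B\le\sigma^2,\qquad y_k-\pi(X_k^j(s_j))=\sigma\xi_k+O(\sigma^2). \tag{11}
$$

**Step 2: the masked estimate.** For $t\le B$, put $\bar s_t=X_t^1(s_1)$. For $t>B$, let $j=t-B$ and put $\bar s_t=X_t^j(x)$, where $x$ minimizes

$$
\sum_{k=j}^{t-1}\alpha^{t-k}\,\|y_k-\pi(X_k^j(x))\|\qquad\text{over }\|x\|\le R .
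$$

On $G_t$, the true state $s_j$ is feasible. By the triangle inequality, the discounted distance between the policy outputs along $X^j(x)$ and $X^j(s_j)$ is at most twice the objective at $s_j$. Apply (5) and (11), and use $\alpha^BR\le\sigma^2$. On $G_t$ this gives

$$
\|\bar s_t-s_t\|\le C\sigma^2+C\sigma\sum_{k=\max(1,t-B)}^{t-1}\alpha^{t-k}\|\xi_k\| . \tag{12}
$$

For $t\le B$, the same bound follows directly from (11). The right side has second moment at most $C\sigma^2$, and on $G_t$ it is at most $C\sigma\ell$. Since $\bar s_t$ uses only steps before $t$, Step 1 gives the masked model.

**Step 3: the unmasked estimate.** Divide $\{1,\dots,H\}$ into blocks of length $W$, with the last possibly shorter. Consider a block $\mathcal B$ starting at time $t$, and define

$$
\Phi(x,y)=\big(x,\ (\pi(X_k^t(x)))_{k\in\mathcal B}\big),\qquad v=\big(\bar s_t,\ (y_k)_{k\in\mathcal B}\big).
$$

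Let $\hat x$ minimize $\|v-\Phi(x,y)\|$ over $x\in\mathbb R^n$. For $k\in\mathcal B$, estimate $s_k$ by $X_k^t(\hat x)$.

Work on $G_t$, and put

$$
w=v-\Phi(s_t,y),\qquad\Delta=\Phi(\hat x,y)-\Phi(s_t,y).
$$

By (11) and (12),

$$
w=(\bar s_t-s_t,\ \sigma\xi_{\mathcal B})+O(\sigma^2\sqrt W),\qquad\|w\|\le C\sigma\ell^2 .
$$

Optimality gives $\|w-\Delta\|\le\|w\|$, that is, $\|\Delta\|^2\le2\langle w,\Delta\rangle$. In particular, $\|\hat x-s_t\|\le\|\Delta\|\le2\|w\|$.

Let $a^\circ$ be the actions that the noiseless policy would take on $\mathcal B$ starting from $s_t$. Then $\|y_{\mathcal B}-a^\circ\|\le\sigma\ell e^{CW}$. The second derivatives of $\Phi$ are bounded by $e^{CW}$. Taylor's theorem therefore gives

$$
\Delta=\partial_x\Phi(s_t,a^\circ)(\hat x-s_t)+E,\qquad\|E\|\le\sigma^2\ell^4e^{C'W},
$$

where $C'$ does not depend on $c$. Choose $c\le1/(4C')$, so that $\|E\|\le\sigma^{3/2}$.

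Let $P$ be the orthogonal projection onto the range of $\partial_x\Phi(s_t,a^\circ)$. Then

$$
\|\Delta\|^2\le2\|Pw\|\,\|\Delta\|+2\|w\|\,\|E\|,\qquad\text{so}\qquad\|\Delta\|^2\le4\|Pw\|^2+4\|w\|\,\|E\| .
$$

The projection $P$ has rank $n$ and is a function of $s_t$ alone, so it is independent of $\xi_{\mathcal B}$. Thus $\mathbb E\|P(0,\xi_{\mathcal B})\|^2\le n$. Together with (12), this gives $\mathbb E[\|\Delta\|^2\mathbf 1_{G_t}]\le C\sigma^2$.

By (5) and Young's convolution inequality,

$$
\sum_{k\in\mathcal B}\|X_k^t(\hat x)-X_k^t(s_t)\|^2\le C\|\Delta\|^2 .
$$

Adding the errors from (11) and from $G_t^c$, the expected squared error summed over the whole block is at most $C\sigma^2+CW\ell\sigma^4\le C\sigma^2$. Since $H\ge W$, there are at most $2H/W$ blocks. The error per step is therefore at most $C\sigma^2/\ell$, and Step 1 gives the unmasked model. ∎
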